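# A Statistical Threshold for the Approximation Ratio in Linear Submodular Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for the *linear submodular bandit problem* are evaluated by an $\alpha$-approximation regret, because the offline problem is computationally hard. Under a $k$-system and $l$ knapsacks, Takemori et al. (2020) obtained regret $\widetilde O(d\sqrt{mT})$ for $\alpha<1/(k+2l+1)$, where $d$ is the dimension, $m$ the list length and $T$ the horizon. We show that their regret or their ratio can be improved, but that there is a limit to improving both. At their ratio the minimax regret is $\widetilde\Theta(\sqrt{dmT})$, and a fast algorithm attains it. For $1-e^{-1/k}<\alpha<1$ it is $\widetilde\Theta(\sqrt{\min\{d,m\}\,dmT})$. The lower bound holds with polynomially many items and unlimited computation. Under a cardinality constraint, the minimax regret jumps by a factor $\sqrt{\min\{d,m\}}$ exactly at $\alpha=1-1/e$. The proof constructs submodular functions that take prescribed high or low values on exponentially many overlapping sets.

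## 1 INTRODUCTION

In a *bandit problem*, an agent learns from the outcomes of its own decisions. In a recommender system the decision is a list, and an item is worth less when similar items precede it. Yue and Guestrin (2011) modeled this by an unknown non-negative combination of $d$ known submodular functions. The agent shows up to $m$ items and observes a noisy marginal gain for each.

Takemori et al. (2020) extended the model to lists that must satisfy $l$ *knapsack constraints* and a *$k$-system constraint*. Their algorithm, AFSM-UCB, competes with a fraction $\alpha=1/((1+\varepsilon)(k+2l+1))$ of the optimum and has $\alpha$-regret $\widetilde O(d\sqrt{mT})$.

It is natural to regard the two parts of this guarantee as separate: computation determines the ratio, and estimation determines the regret. An agent with unlimited computation could then raise $\alpha$ at no statistical cost. We show that this is false. Beating a greedy-type ratio requires polynomially more feedback, even when the constraint and all $d$ basis functions are completely known.

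### OUR CONTRIBUTIONS

1. For every $\alpha>1-e^{-1/k}$, we prove a lower bound $\Omega(\sqrt{\min\{d,m\}\,dmT})$ on the $\alpha$-regret under a $k$-system (Theorem 1). It applies to every policy and uses at most $2m\max\{d,m\}$ items.
2. We give a fast algorithm, SEQ-UCB, with regret $\widetilde O(\sqrt{dmT}+dm)$ at the ratio of AFSM-UCB (Theorem 2). This is optimal up to logarithms for $T\ge dm$.
3. For a class of $k$-systems that contains the cardinality constraints, we determine the minimax regret up to logarithms for every $\alpha\in(0,1)$ except the threshold $1-e^{-1/k}$ itself (Corollary 1).
4. We construct monotone submodular functions with exponentially many planted maxima and depressions, and with no loss in the gap $1-1/e$ (Proposition 3).

## 2 RELATED WORK

### 2.1 SUBMODULAR MAXIMIZATION

Nemhauser and Wolsey (1978) proved that polynomially many value queries cannot beat $1-1/e$ under a cardinality constraint. Feldman, Harshaw and Karbasi (2017) proved the oracle bound $1-e^{-1/k}$ for $k$-extendible systems. Such proofs hide one good set in a function that is otherwise symmetric, often through a smooth interpolation (Vondrák, 2013). They do not directly apply to our model, where exponentially many alternatives must be generated by only $d$ public functions.

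The closest constructions to ours are the matroids of Balcan and Harvey (2011) and the multi-peak functions of Dobzinski and Vondrák (2013). The former assign high or low ranks to many nearly disjoint sets. The latter plant many peaks and give a $1-1/(2e)$ communication bound for welfare maximization. We take the idea of programming many sets from these works. Our way of handling their overlaps is what preserves the tight gap.

Our algorithm uses the density threshold of Badanidiyuru and Vondrák (2014) and the adaptive sequencing technique of Balkanski, Rubinstein and Singer (2019). Better fast offline ratios with knapsacks are known (Li et al., 2022), and we do not optimize that dependence.

### 2.2 SUBMODULAR BANDIT PROBLEMS

Takemura et al. (2021) proved an $\Omega(d\sqrt{mT})$ bound for modular semi-bandits. It concerns exact regret and uses $m2^d$ items. Tajdini, Jain and Jamieson (2024) proved lower bounds for full-bandit feedback without a linear model, against a greedy benchmark. Chen and Crawford (2024) studied sample complexity in the linear model. Quinn and Aggarwal (2026) showed, for bounded full-bandit observations, that slack in the ratio can give regret independent of $T$.

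For ordinary linear bandits with few arms, keeping separate data sets reduces $d$ to $\sqrt d$ (Auer, 2002; Chu et al., 2011). We use this device too. Applying it to each greedy step would need $m$ data sets, whereas adaptive sequencing needs only polylogarithmically many.

**Table 1.** Bounds for polynomially many items and $T\ge dm$, omitting logarithms.

| Result | Constraint | Ratio $\alpha$ | Regret |
|---|---|---|---|
| LSBGreedy | cardinality | $1-1/e$ | $O(d\sqrt{mT})$ |
| AFSM-UCB | $k$-system, $l$ knapsacks | $<1/(k+2l+1)$ | $O(d\sqrt{mT})$ |
| This paper | $k$-system, $l$ knapsacks | $<1/(k+2l+1)$ | $\Theta(\sqrt{dmT})$ |
| This paper | $k$-system, $l$ knapsacks | in $(1-e^{-1/k},1)$ | $\Theta(\sqrt{\min\{d,m\}dmT})$ |
| This paper | cardinality | $<1-1/e$ | $\Theta(\sqrt{dmT})$ |
| This paper | cardinality | in $(1-1/e,1)$ | $\Theta(\sqrt{\min\{d,m\}dmT})$ |

## 3 DEFINITION

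### 3.1 SUBMODULAR FUNCTION

Let $\mathcal N$ be a set of $N$ items. Write $S+e=S\cup\{e\}$ and $\Delta f(e\mid S)=f(S+e)-f(S)$. The function $f$ is *monotone* if all these gains are non-negative. It is *submodular* if $\Delta f(e\mid S)\ge\Delta f(e\mid S+e')$ for all $S$ and all distinct $e,e'\notin S$.

### 3.2 $k$-SYSTEM AND KNAPSACK CONSTRAINTS

A downward closed family $\mathcal I$ is a *$k$-system* if, within every $X\subseteq\mathcal N$, the sizes of its maximal members differ by a factor of at most $k$. Given positive additive costs $c_1,\dots,c_l$, a set $S$ is *feasible* if $S\in\mathcal I$ and $c_j(S)\le1$ for all $j$. We put $c=\sum_jc_j$. Every feasible set has at most $m\le N$ items.

We call the constraint *$k$-full* if, in addition, every set of at most $\lceil m/k\rceil$ items is feasible. A downward closed family with these two size properties is a $k$-system, since its maximal members inside $X$ have sizes between $\min\{|X|,m/k\}$ and $\min\{|X|,m\}$. The only $1$-full constraint is the cardinality constraint $|S|\le m$. We write
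$$\gamma_k=1-\exp(-1/k).$$

## 4 PROBLEM FORMULATION

In round $t=1,\dots,T$, the agent plays a feasible ordered list $S_t$. For each item $e$ in the list, with preceding items $S'$, it observes $\Delta f(e\mid S')$ plus noise.

### 4.1 ASSUMPTIONS ON THE SCORE FUNCTION

We have $f=\sum_{i=1}^dw_if_i$. The $f_i$ are known, linearly independent, monotone and submodular, with $f_i(\emptyset)=0$. The vector $w\ge0$ is unknown. With $x(e\mid S)=(\Delta f_i(e\mid S))_{i=1}^d$, we normalize so that $\|w\|_2\le1$ and $\|x(e\mid S)\|_2\le1$. All marginal gains of $f$ then lie in $[0,1]$.

### 4.2 ASSUMPTIONS ON THE NOISE

The noise vector $\xi$ of a round is drawn afresh from a law that depends only on the list played. It satisfies $\mathbf E\exp\langle\lambda,\xi\rangle\le\exp(\|\lambda\|_2^2/2)$ for all $\lambda$.

This covers independent Bernoulli clicks and standard Gaussian noise. It is more restrictive than the martingale assumption of Takemori et al. (2020). Our lower bounds use independent standard Gaussian noise, so they hold in their model as well.

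### 4.3 APPROXIMATION REGRET

Let $OPT$ be an optimal feasible set and $f^*=f(OPT)$. Then
$$\mathrm{Reg}_\alpha(T)=\sum_{t=1}^T\big(\alpha f^*-f(S_t)\big).$$

## 5 ALGORITHM

The parameters are $\varepsilon\in(0,1/32]$ and $\delta\in(0,1)$. We put $L=\ln(3dNT/(\varepsilon\delta))$. Two further numbers, $\beta$ and $Q$, are fixed in Proposition 1.

### 5.1 UCB SCORES

A *run* of the sub-algorithm passes through *stages* $1,2,\dots$. Each stage number has its own data set of pairs $(x,y)$, which is kept between runs. Using only the data of the current stage, define
$$M=I+\sum xx^{\mathrm T},\qquad \hat w=M^{-1}\sum yx,$$
$$\sigma(e\mid S)=\|x(e\mid S)\|_{M^{-1}},\qquad \mathrm{ucb}(e\mid S)=\langle\hat w,x(e\mid S)\rangle+\beta\sigma(e\mid S).$$
The *width* of a list $(e_1,\dots,e_s)$ is $\big(\sum_i\sigma(e_i\mid\{e_1,\dots,e_{i-1}\})^2\big)^{1/2}$.

Every stage begins by *proposing* some feasible lists. If a proposal has width greater than a tolerance $\omega$, the agent plays the first such list, adds the feedback to this stage's data, and *aborts* the run. Otherwise the run continues and may compute scores.

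### 5.2 SEQ-UCB

An item $e\notin S$ is *addable* to $S$ if $S+e$ is feasible. Suppose we are given a list $S$, a nonempty set $X$ of items and targets $v(e)$.

A *random extension* starts from $S_0=S$. It forms $S_i=S_{i-1}+a_i$, with $a_i$ uniform among the items of $X$ addable to $S_{i-1}$, until none remain. Put
$$X_i=\{e\in X:\ e\text{ is addable to }S_j\text{ and }\mathrm{ucb}(e\mid S_j)\ge v(e)\text{ for all }0\le j\le i\}.$$
Let $i^*\ge0$ be the first index with $|X_{i^*}|\le(1-\varepsilon)|X|$. It exists because the last $X_i$ is empty. For $i\le i^*$, the item $a_i$ is *good* if $a_i\in X_{i-1}$, and *bad* otherwise. The extension is *acceptable* if at most $7\varepsilon i^*$ of these items are bad.

**Algorithm 1 (one run).**

1. In stage 1, propose all feasible singletons. Record each candidate $(\{e\},\mathrm{ucb}(e\mid\emptyset))$.
2. For $\rho=0$, and for each power $\rho$ of $1+\varepsilon$ in $[1/T,m]$:
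   - Set $S=\emptyset$ and $G=0$.
   - For $\tau=1,(1+\varepsilon)^{-1},\dots$, ending with the first value at most $1/(mT)$:
     - Put $v(e)=\max\{\tau,\rho c(e)\}$.
     - For each class $X=\{e:2^{-n-1}<v(e)\le2^{-n}\}$, $n\ge0$, repeat the following while $X\neq\emptyset$:
       - Begin the next stage and propose $Q$ independent random extensions.
       - Take the first acceptable one, or the first one if none is acceptable.
       - Add the targets of its good items to $G$. Set $S\leftarrow S_{i^*}$ and $X\leftarrow X_{i^*}$.
   - Record the candidate $(S,G)$.
3. Return the candidate with the largest $G$.

There are $O(L/\varepsilon)$ values of each of $\rho$ and $\tau$, and $O(L)$ nonempty classes. Each class uses at most $1+(\ln N)/\varepsilon$ stages. Hence a run has at most $J=O(\varepsilon^{-3}L^4)$ stages. Put
$$E(\omega)=2\beta\omega\sqrt{Jm}.$$

**Algorithm 2 (SEQ-UCB).** For $\omega=1,\frac12,\frac14,\dots$, perform the following *phase*, stopping when $T$ rounds have been played.

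1. Empty all data sets.
2. Call Algorithm 1 with fresh randomness until a run returns a pair $(S,G)$.
3. If $G\ge E(\omega)/\varepsilon$ or $\omega\le1/T$, play $S$ in all remaining rounds.

**Proposition 1.** *One can choose $\beta=O(\sqrt L)$ and $Q=O(L)$ so that the following holds with probability at least $1-\delta$. Every extension taken is acceptable, and every score computed satisfies*
$$\Delta f(e\mid S)\le\mathrm{ucb}(e\mid S)\le\Delta f(e\mid S)+2\beta\sigma(e\mid S).\tag{1}$$

### 5.3 COMPUTATIONAL COMPLEXITY

A run uses $O(JQmN)$ scores and feasibility tests, and a round involves $O(L)$ runs. For fixed $\varepsilon$ this is $\widetilde O(mN)$ per round, as for AFSM-UCB, although with more logarithmic factors.

## 6 MAIN RESULTS

### 6.1 STATEMENT OF THE MAIN RESULTS

**Theorem 1.** *Fix integers $k\ge1$, $l\ge0$ and a ratio $\alpha\in(\gamma_k,1]$. There are $c_0,C_0>0$, depending only on $k$ and $\alpha$, with the following property. For all $d,m\ge C_0$, there are a ground set with $N\le2m\max\{d,m\}$, a $k$-full constraint and basis functions $f_1,\dots,f_d$ such that, for every $T\ge d$ and every policy, some admissible $w$ gives*
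$$\mathbf E\,\mathrm{Reg}_\alpha(T)\ge c_0\sqrt{\min\{d,m\}\,dmT}.$$

**Theorem 2.** *Let $\bar\alpha=1/(k+2l+1)$. If the constraint is $k$-full, one may instead take $\bar\alpha=\gamma_k$. For $\alpha=(1-16\varepsilon)\bar\alpha$, with probability at least $1-\delta$, SEQ-UCB satisfies*
$$\mathrm{Reg}_\alpha(T)=O\big(\varepsilon^{-4}L^6(\sqrt{dmT}+dm)\big).$$

Two more standard bounds show that both theorems are tight.

**Proposition 2.**

*(a) For $\alpha\in(0,1]$ and $T\ge d\ge4/\alpha$, every policy has expected $\alpha$-regret at least $\alpha^2\sqrt{dmT}/4$ on some instance with a cardinality constraint and $N=dm$.*

*(b) For fixed $\alpha<1$, an exponential-time policy has expected $\alpha$-regret $\widetilde O(\sqrt{\min\{d,m\}\,dmT}+dm)$ under every constraint.*

**Corollary 1.** *Fix $k$ and $\alpha$. Let $d$ and $m$ be sufficiently large and $T\ge dm$. Over $k$-full instances with $N\le2m\max\{d,m\}$, the minimax expected $\alpha$-regret is*
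$$\widetilde\Theta\big(\sqrt{dmT}\big)\ \text{ if }0<\alpha<\gamma_k,\qquad \widetilde\Theta\big(\sqrt{\min\{d,m\}\,dmT}\big)\ \text{ if }\gamma_k<\alpha<1.$$
*Over all $k$-systems with $l$ knapsacks, the first rate holds for $\alpha<1/(k+2l+1)$ and the second for $\gamma_k<\alpha<1$.*

*Proof.* Combine the three statements above, taking $\delta=1/(mT)$ in Theorem 2. The cardinality constraint is $k$-full for every $k$. ∎

**Remark 1.**

1. The corollary is unchanged under any larger polynomial bound on $N$. For $d\le m$, its two rates are $\sqrt{dmT}$ and $d\sqrt{mT}$.
2. AFSM-UCB is given bounds $\nu\le\max_ef(\{e\})\le\nu'$. Theorem 1 holds even if the agent knows such bounds with $\nu'/\nu=6$. They scale as $T^{-1/2}$, as is usual for minimax instances.
3. For general $k$-systems we do not locate the threshold exactly. When $l=0$, the undecided values of $1/\alpha$ lie in $[k+\frac12,k+1]$.

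### 6.2 SKETCH OF THE PROOF OF THEOREM 1

The main ingredient is the following construction.

**Proposition 3.** *For every $\varepsilon\in(0,1/10]$ there are $\eta\in(0,\varepsilon]$ and an integer $r$ with the following property. Let $m\ge1/\varepsilon$, and let $\mathcal A$ be any family of $m$-subsets of $\mathcal N$ whose pairwise intersections have size at most $\eta m$. Call $A\in\mathcal A$ active at $S$ if $|S\cap A|>\varepsilon m$.*

*Then fewer than $r$ sets are active at any $S$ with $|S|\le m$. Moreover, for every $\mathcal B\subseteq\mathcal A$ there is a monotone submodular function $\varphi_{\mathcal B}:2^{\mathcal N}\to[0,1]$ such that:*

1. *$\varphi_{\mathcal B}(\emptyset)=0$, and $1/(2m)\le\varphi_{\mathcal B}(\{e\})\le2/m$ for every $e$;*
2. *$\varphi_{\mathcal B}(A)\ge1-4\varepsilon$ for $A\in\mathcal B$;*
3. *$\varphi_{\mathcal B}(A)\le5\varepsilon$ for $A\in\mathcal A\setminus\mathcal B$;*
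4. *$\varphi_{\mathcal B}(S)\le1-\exp(-|S|/m)+\varepsilon$ if $|S|\le m$ and no member of $\mathcal B$ is active at $S$.*

We let $\mathcal A$ be a Reed–Solomon code with one word for each possible support of $w$. The $i$-th basis function is high on a word exactly when the corresponding support contains $i$. The word of the true support therefore has value close to 1 under every basis function that matters.

A list can beat $\gamma_k$ only if it is close to a word that predicts a constant fraction of the support. The support consists of $\Theta(\min\{d,m\})$ independent blocks. An observation averages over $\Theta(d)$ basis functions, so it reveals very little about any one block. The appendix gives the complete proofs.

## 7 CONCLUSIONS

At the ratio of AFSM-UCB, the regret can be reduced by a factor $\sqrt d$, up to logarithms, and no further. Above $1-e^{-1/k}$ this saving disappears when $d\le m$, regardless of computation. Under a cardinality constraint, $1-1/e$ is therefore a statistical threshold as well as a computational one.

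The regret at the threshold itself remains open. So does the exact threshold for arbitrary $k$-systems, with or without knapsacks.

# APPENDIX

## A PROOF OF PROPOSITION 3

Put $Y=4/\varepsilon+2$ and $r=\lceil2Y/\varepsilon\rceil$. Take $\eta\le\min\{\varepsilon,Y/r^2\}$; it will be decreased once more below. In this section, constants in $O(\cdot)$ depend only on $\varepsilon$.

For $z\in[0,1]^{\mathcal N}$, define
$$y(z)=\frac1m\sum_ez_e,\qquad a_A(z)=\frac1m\sum_{e\in A}z_e,\qquad D_e=m\frac{\partial}{\partial z_e}.$$
We work in the region $y(z)\le Y$ and call $A$ active at $z$ if $a_A(z)>\varepsilon$.

If $r$ sets were active, inclusion–exclusion would give $y(z)\ge r\varepsilon-r^2\eta/2\ge3Y/2$. So fewer than $r$ sets are active, which proves the first assertion. Let $Z$ be the set of items lying in at least two active sets. Then
$$|Z|\le r^2\eta m.\tag{2}$$

### A.1 A PRODUCT OF PROFILES

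Fix a smooth non-decreasing function $\chi$ that equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$. For $a\in[0,1]$, put
$$h(a)=\int_0^a\chi\Big(\frac t{2\varepsilon}\Big)dt,\qquad g_-(a)=\exp(h(a)-a),\qquad g_+(a)=1-\int_0^ag_-(t)\,dt.$$

Both $g_-$ and $g_+$ equal $\exp(-a)$ on $[0,2\varepsilon]$. Since $0\le h'\le1$ and $h''\ge0$, the function $g_-$ is non-increasing and convex. Since $g_+'=-g_-$, so is $g_+$. Both are positive on $[0,1]$, because $0<g_-(a)<1$ for $a>0$. Finally, $0\le h(a)$ and $a-h(a)\le4\varepsilon$ give
$$g_-(a)\ge\max\{\exp(-a),\,1-4\varepsilon\},\qquad g_+(1)\le4\varepsilon.\tag{3}$$

Let $g_A=g_+$ for $A\in\mathcal B$ and $g_A=g_-$ otherwise. Define
$$\psi_A(a)=a+\ln g_A(a),\qquad \Phi(z)=\exp\Big(-y(z)+\sum_{A\in\mathcal A}\psi_A(a_A(z))\Big).$$
The function $\psi_A$ and its derivatives vanish on $[0,2\varepsilon]$. Fewer than $r$ terms therefore contribute at any point. Hence $\Phi$ and all $D_e\Phi$ and $D_eD_{e'}\Phi$ are $O(1)$.

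Call $e$ *clean* at $z$ if it lies in at most one set $A$ with $a_A(z)>2\varepsilon$. For clean $e$ and $e'$, we claim that
$$D_e\Phi\le0,\qquad D_eD_{e'}\Phi\ge0.\tag{4}$$
Indeed, $D_e\ln\Phi$ equals $g_A'/g_A\le0$ if $e$ lies in such a set $A$, and equals $-1$ otherwise. If $e$ and $e'$ lie in the same such set, then $D_eD_{e'}\Phi=\Phi g_A''/g_A\ge0$. Otherwise $D_eD_{e'}\Phi=\Phi\,(D_e\ln\Phi)(D_{e'}\ln\Phi)\ge0$.

### A.2 DELETING THE OVERLAPS

The signs in (4) can fail for items that are not clean. We remove these items smoothly. Define
$$p_e(z)=1-\chi\Big(\sum_{A\ni e}\chi\big(a_A(z)/\varepsilon\big)\Big),\qquad \tilde z_e=z_ep_e(z),\qquad H(z)=1-\Phi(\tilde z).$$
The weights $p_e$ have three properties.

- **(i)** They lie in $[0,1]$ and are non-increasing in $z$. Their first and second $D$-derivatives are $O(1)$, because only active sets contribute.
- **(ii)** If $e\notin Z$, the inner sum is at most 1. Then $p_e=1$, and its first and second derivatives vanish at $z$.
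- **(iii)** If $e$ is not clean at $\tilde z$, the inner sum is at least 2, since $\tilde z\le z$. Then $p_e=0$, and its first derivatives vanish at $z$.

For any item $s$ and distinct $e,e'$, we have
$$D_e\tilde z_s=m\,p_e\mathbf 1[s=e]+z_sD_ep_s,$$
$$D_{e'}D_e\tilde z_s=m\mathbf 1[s=e]\,D_{e'}p_e+m\mathbf 1[s=e']\,D_ep_{e'}+z_sD_{e'}D_ep_s.$$

Apply the chain rule, using $\partial\Phi/\partial z_s=D_s\Phi/m$. By (ii), a term containing the factor $z_s$ is nonzero only for $s\in Z$. By (i) and (2), all such terms together contribute $O(|Z|/m+|Z|^2/m^2)=O(\eta)$. With the derivatives of $\Phi$ evaluated at $\tilde z$, we obtain
$$D_eH=-p_eD_e\Phi+O(\eta),$$
$$D_eD_{e'}H=-p_ep_{e'}D_eD_{e'}\Phi-(D_e\Phi)(D_{e'}p_e)-(D_{e'}\Phi)(D_ep_{e'})+O(\eta).$$

By (iii), a displayed term vanishes if it differentiates $\Phi$ in an item that is not clean at $\tilde z$. The signs of the remaining terms follow from (4) and (i). Thus
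$$D_eH\ge-O(\eta),\qquad D_eD_{e'}H\le O(\eta).$$
We now fix $\eta$ so small that both errors are at most $\varepsilon/(2Y)$.

### A.3 THE SET FUNCTION

Let
$$F=H+\varepsilon\Big(y-\frac{y^2}{4Y}\Big).$$
In the region $y\le Y$, we have $D_eF\ge\varepsilon/4$ and $D_eD_{e'}F\le0$ for $e\ne e'$. Since $F(0)=0$, it follows that $F\ge\varepsilon y/4$.

Define $\varphi_{\mathcal B}(S)=\min\{1,F(\mathbf 1_S)\}$ for $|S|\le Ym$, and $\varphi_{\mathcal B}(S)=1$ otherwise. To check monotonicity and submodularity, consider the four sets $S$, $S+e$, $S+e'$ and $S+e+e'$.

If $|S|\ge4m/\varepsilon$, all four have value 1. Otherwise all four lie in the region $y\le Y$. Integrating the derivative bounds gives the required inequalities for $F$, and truncation at 1 preserves them.

It remains to verify the four properties.

- At a singleton no set is active, so $H=1-\exp(-1/m)$. This gives property 1.
- At $\mathbf 1_A$ only $A$ is active. Hence $\tilde z=z$ and $H=1-g_A(1)$. Properties 2 and 3 follow from (3).
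- In the setting of property 4, the terms $\psi_A(a_A(\tilde z))$ vanish for $A\in\mathcal B$. The other terms are non-negative by (3). Hence $\Phi(\tilde z)\ge\exp(-|S|/m)$, as required. ∎

## B PROOF OF THEOREM 1

Put $\varepsilon=\min\{1/k,(\alpha-\gamma_k)/13\}$, and take $\eta$ and $r$ from Proposition 3. Fix a prime $P\ge r/\varepsilon$. Choose $C_0$ so large that $m\ge1/\varepsilon$ and
$$b:=\lfloor\min\{\eta m,\,d/P\}\rfloor\ge1.$$
Let $q=P^n$, $n\ge0$, be the largest power of $P$ with $bqP\le d$. Then $bq>d/P^2$.

### B.1 THE INSTANCES

Let $\Theta$ be the set of affine maps $\mathbb F_P^n\to\mathbb F_P$, so that $|\Theta|=qP\le d$. The values of a uniformly random such map at distinct points are uniform and pairwise independent.

**Items and constraint.** Take a field $\mathbb K$ whose order lies between $\max\{d,m\}$ and $2\max\{d,m\}$. Choose an $m$-subset $U\subseteq\mathbb K$ and an injection $\iota:\Theta\to\mathbb K$. Let $\mathcal N=U\times\mathbb K$. For $\theta\in\Theta^b$, put
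$$A_\theta=\Big\{\Big(s,\ \sum_{j=1}^b\iota(\theta_j)s^{j-1}\Big):s\in U\Big\}.$$
Two distinct such sets share at most $b-1\le\eta m$ items. So Proposition 3 applies to $\mathcal A=\{A_\theta\}$.

Let $\mathcal I$ consist of all sets of size at most $\lceil m/k\rceil$ and all subsets of the sets $A_\theta$. Give every item cost $1/m$ in every knapsack. The resulting constraint is $k$-full.

**Basis functions.** For $1\le j\le b$, $u\in\mathbb F_P^n$ and $v\in\mathbb F_P$, let $\varphi_{j,u,v}$ be the function of Proposition 3 for
$$\mathcal B=\{A_\theta:\theta_j(u)=v\}.$$
Add zero functions to bring the total to $d$, and also denote the functions by $\varphi_1,\dots,\varphi_d$.

To make them linearly independent, choose distinct items $e_1,\dots,e_d$ and add $\zeta\mathbf 1[e_i\in S]$ to $\varphi_i(S)$. The matrix $(\varphi_i(\{e_{i'}\}))$ is then nonsingular for all but finitely many $\zeta$. Fix such a $\zeta\in(0,1/m]$ and keep the same names.

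All values are now at most $1+\varepsilon$, and all marginal gains lie in $[0,3/m]$. The functions $f_i=m\varphi_i/(3\sqrt d)$ therefore satisfy $\|x(e\mid S)\|_2\le1$.

**Score functions.** Put
$$V=\frac b{3P}\sqrt{\frac{qm}T},\qquad f^\theta=\frac V{bq}\sum_{j,u}\varphi_{j,u,\theta_j(u)}.$$
The weight vector of $f^\theta$ has $bq$ nonzero entries, each equal to $3V\sqrt d/(mbq)$. Its norm is at most
$$\frac{3PV}m=\sqrt{\frac{b\cdot bq}{mT}}\le1,$$
since $b\le m$ and $bq\le d\le T$. Singleton values lie in $[V/(2m),3V/m]$, which justifies Remark 1(2). Property 2 gives
$$f^\theta(A_\theta)\ge(1-4\varepsilon)V.\tag{5}$$

### B.2 A GOOD LIST PREDICTS THE PARAMETER

For a feasible set $S$, define
$$\Lambda_{j,u}(S)=\{\theta'_j(u):A_{\theta'}\text{ is active at }S\}.$$
This set has fewer than $r$ elements. We claim that
$$v\notin\Lambda_{j,u}(S)\ \Longrightarrow\ \varphi_{j,u,v}(S)\le\gamma_k+6\varepsilon.$$

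If $|S|\le\lceil m/k\rceil$, this follows from property 4 and $\zeta\le1/m\le\varepsilon$. Otherwise $S\subseteq A_{\theta'}$ for some $\theta'$, and this set is active because $|S|>m/k\ge\varepsilon m$. Hence $\theta'_j(u)\ne v$, and the claim follows from property 3 and monotonicity.

Let $\pi_j(S,\theta_j)$ be the fraction of points $u$ with $\theta_j(u)\in\Lambda_{j,u}(S)$. The claim gives
$$f^\theta(S)\le V\Big(\gamma_k+6\varepsilon+\frac1b\sum_{j=1}^b\pi_j(S,\theta_j)\Big).\tag{6}$$
For fixed $S$ and uniformly random $\theta_j$, the mean of $\pi_j$ is at most $r/P\le\varepsilon$.

### B.3 THE FEEDBACK DOES NOT ALLOW PREDICTION

Fix a policy, a block $j$ and all coordinates of $\theta$ other than $\theta_j$. Let $\mathbf P_\theta$ be the law of the history under $f^\theta$. Let $\bar{\mathbf P}$ be its law under the averaged function $\bar f=\mathbf E_{\theta_j}f^\theta$. The latter law does not depend on $\theta_j$.

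For each pair $(e,S)$, the $q$ variables $\Delta\varphi_{j,u,\theta_j(u)}(e\mid S)$ are pairwise independent and lie in $[0,3/m]$. Therefore
$$\mathbf E_{\theta_j}\big(\Delta f^\theta(e\mid S)-\Delta\bar f(e\mid S)\big)^2\le\Big(\frac V{bq}\Big)^2\frac{9q}{4m^2}=\frac1{4P^2mT}.$$

There are at most $mT$ Gaussian observations. The chain rule for relative entropy gives
$$\mathbf E_{\theta_j}\mathrm{KL}(\bar{\mathbf P}\,\|\,\mathbf P_\theta)\le\frac1{8P^2}.$$
By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/(4P)\le\varepsilon$.

The statistic $T^{-1}\sum_t\pi_j(S_t,\theta_j)$ lies in $[0,1]$. Averaged over $\theta_j$, its mean is at most $\varepsilon$ under $\bar{\mathbf P}$, and hence at most $2\varepsilon$ under $\mathbf P_\theta$.

Now draw all of $\theta$ uniformly. By (5) and (6),
$$\mathbf E\,\mathrm{Reg}_\alpha(T)\ge TV(\alpha-\gamma_k-12\varepsilon)\ge\varepsilon TV\ge\frac{\varepsilon}{3P^2}\sqrt{b\,dmT}.$$
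Some $\theta$ attains at least this average. Since $b\ge\frac12\min\{\eta m,d/P\}$, the theorem follows. ∎

## C PROOF OF THEOREM 2

### C.1 PROOF OF PROPOSITION 1

There are at most $2+\log_2T$ phases. Fix one, and imagine calling Algorithm 1 a total of $T+1$ times, continuing even after a run returns. The actual phase is an initial segment of this process. Generate the noise of the $s$-th list played at stage $j$ from an independent random seed attached to $(j,s)$.

Fix $j$. Condition on the internal randomness and on all seeds of stages before $j$. By induction over the runs, this determines:

- the data of the stages before $j$;
- which runs reach stage $j$, and their proposals there;
- the lists played at stage $j$, because widths do not depend on rewards.

Under this conditioning, stage $j$ therefore has a fixed design and independent noise vectors. Each score it may compute in a run belongs to a fixed collection of at most $Q(m+1)N$ pairs, each consisting of an item and a prefix of a proposal.

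For a feature vector $x$ from this collection,
$$\langle x,\hat w-w\rangle=-x^{\mathrm T}M^{-1}w+x^{\mathrm T}M^{-1}\sum_sx_s\xi_s.\tag{7}$$
The first term has absolute value at most $\|x\|_{M^{-1}}$. The second is sub-Gaussian with variance proxy
$$x^{\mathrm T}M^{-1}(M-I)M^{-1}x\le\|x\|_{M^{-1}}^2.$$
Thus (1) fails for this score with probability at most $2\exp(-(\beta-1)^2/2)$.

Next consider one random extension, conditioning on everything before it is drawn. The event $i\le i^*$ is determined by $a_1,\dots,a_{i-1}$. On this event, $|X_{i-1}|>(1-\varepsilon)|X|$, and $a_i$ is uniform on a set between $X_{i-1}$ and $X$. So $a_i$ is bad with conditional probability at most $\varepsilon$.

Let $B_i$ count the bad items up to index $i$. Since $1+\varepsilon(\exp(2)-1)\le\exp(7\varepsilon)$, the process $\exp(2B_i-7\varepsilon i)$, stopped at $i^*$, is a supermartingale. For an unacceptable extension, its final value exceeds $\exp(B_{i^*})\ge\exp(1)$. By Markov's inequality, all $Q$ extensions are unacceptable with probability at most $\exp(-Q)$.

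A union bound over phases, runs, stages and scores completes the proof, with $Q=O(L)$ and $\beta=O(\sqrt L)$. ∎

### C.2 THE LIST RETURNED BY A RUN

From now on we work on the event of Proposition 1.

**Lemma 1.** *Every returned pair $(S,G)$ satisfies*
$$f(S)\ge G-E(\omega),\qquad G\ge(1-15\varepsilon)\bar\alpha f^*-1/T.\tag{8}$$

*Proof.* By (1), the marginal gain of a good item is at least its target minus $2\beta\sigma$. Bad items have non-negative gains. The items appended in one stage belong to a proposal of width at most $\omega$. The Cauchy–Schwarz inequality therefore bounds the sum of their $\sigma$-values over all stages by $\omega\sqrt{Jm}$. This proves the first inequality for the candidates of step 2. For singletons it is immediate from (1).

For the second inequality, it suffices to find one candidate with a large enough $G$. Fix $\rho$, and let $S$ be the list built for it. Let $S_\tau$ be the list after threshold $\tau$ has been processed. Let $W$ be the sum of the targets that the items of $S$ had when they were appended.

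Targets in one class differ by a factor of at most 2, and all extensions taken are acceptable. Hence
$$G\ge(1-14\varepsilon)W,\qquad W\ge\rho c(S).\tag{9}$$

An item that is still addable to $S_\tau$ either had a target above 1 or was discarded because of its score. By (1) and submodularity,
$$e\text{ addable to }S_\tau\ \Longrightarrow\ \Delta f(e\mid S_\tau)<\max\{\tau,\rho c(e)\}.\tag{10}$$

Applying (10) to the preceding threshold shows that every appended item has gain at most $1+\varepsilon$ times its target. For $\tau=1$ this holds trivially. Consequently
$$f(S)\le(1+\varepsilon)W,\tag{11}$$
and the same inequality holds for every prefix.

**General constraints.** Let $\bar\alpha=1/(k+2l+1)$. We may assume $\bar\alpha f^*>1/T$, since otherwise $G\ge0$ suffices. Some grid value then satisfies
$$2\bar\alpha f^*/(1+\varepsilon)\le\rho\le2\bar\alpha f^*.$$
For this $\rho$, put $O'=\{o\in OPT\setminus S:\Delta f(o\mid S)\ge\rho c(o)\}$.

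*Case One.* For some $o\in O'$, the set $S+o$ violates a knapsack. Then $W+f(\{o\})\ge\rho c(S+o)>\rho$. So $W$ or $\mathrm{ucb}(o\mid\emptyset)$ is at least $\bar\alpha f^*/(1+\varepsilon)$. Together with (9), this proves (8).

*Case Two.* For every $o\in O'$, the set $S+o$ satisfies all knapsacks. Let
$$O_\tau=\{o\in O':\Delta f(o\mid S)\ge\tau\}.$$
By (10), no member of $O_\tau$ is addable to $S_\tau$. The obstruction must be the $k$-system. Thus $S_\tau$ is a maximal member of $\mathcal I$ inside $S_\tau\cup O_\tau$, and $|O_\tau|\le k|S_\tau|$.

Every item of $S_\tau$ has target at least $\tau$. So, for any $s\le1$ above the last threshold, the number of $o\in O'$ with $\Delta f(o\mid S)\ge s$ is at most $k$ times the number of items of $S$ with target at least $s/(1+\varepsilon)$. Integrating over $s$ gives
$$\sum_{o\in O'}\Delta f(o\mid S)\le(1+\varepsilon)kW+1/T.$$
The other items of $OPT$ contribute at most $\rho c(OPT)\le\rho l$. By (11),
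$$f^*\le(1+\varepsilon)(k+1)W+2l\bar\alpha f^*+1/T.$$
Since $1-2l\bar\alpha=(k+1)\bar\alpha$, we get $(1+\varepsilon)W\ge\bar\alpha f^*-1/T$. With (9), this proves (8).

**$k$-full constraints.** Take $\rho=0$. If $|S|<\lceil m/k\rceil$, every remaining item is addable. Then (10) and (11) give $f^*\le(1+\varepsilon)W+1/T$, which suffices.

Otherwise, let $W_i$ be the sum of the first $i$ targets, for $i\le\lceil m/k\rceil$. Just before the $i$-th item is appended, every remaining item is addable. By (10) at the preceding threshold, or trivially if $\tau=1$, its gain is at most $(1+\varepsilon)(W_i-W_{i-1})$. Hence
$$\frac{f^*}{1+\varepsilon}\le W_{i-1}+m(W_i-W_{i-1}).$$
Iterating gives
$$(1+\varepsilon)W\ge\big(1-(1-1/m)^{\lceil m/k\rceil}\big)f^*\ge\gamma_kf^*.$$
Again (9) proves (8). ∎

### C.3 SUMMING THE REGRET

When a stage plays a list, its determinant $\det M$ grows by a factor greater than $1+\omega^2$. This follows from $\det(I+K)\ge1+\operatorname{tr}K$ for positive semidefinite $K$. On the other hand, $\det M\le(1+mT)^d$. A phase therefore plays at most
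$$n(\omega)=2JdL/\omega^2$$
rounds before a run returns. In particular, the first phase has regret at most $2JdLm$ before its return.

Suppose the phase with tolerance $\omega$ does not commit. By (8), $\alpha f^*\le E(\omega)/\varepsilon+1/T$. Apart from $1/T$ per round, the regret of the next phase before its return is at most
$$\min\{T,n(\omega/2)\}\frac{E(\omega)}\varepsilon\le\sqrt{T\,n(\omega/2)}\,\frac{E(\omega)}\varepsilon=O\Big(\frac{J\beta\sqrt L}{\varepsilon}\sqrt{dmT}\Big).$$

If the algorithm commits because $G\ge E(\omega)/\varepsilon$, then $f(S)\ge(1-\varepsilon)G\ge\alpha f^*-1/T$. If it commits because $\omega\le1/T$, then (8) bounds the remaining regret by $1+2\beta\sqrt{Jm}$.

Summing over $O(L)$ phases gives
$$\mathrm{Reg}_\alpha(T)=O\big(\varepsilon^{-1}J\beta L^{3/2}\sqrt{dmT}+JLdm\big).\tag{12}$$
Substituting the bounds on $J$ and $\beta$ proves the theorem. ∎

## D PROOF OF PROPOSITION 2

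**(a)** We use the standard argument of Auer et al. (2002). Partition the items into $d$ groups of size $m$, and let $f_i(S)$ count the items of $S$ in group $i$. In instance $i$, the score function is $\lambda f_i$, where $\lambda=(\alpha/2)\sqrt{d/(mT)}$.

Let $n_i$ be the total number of selections from group $i$, and let $\mathbf P_0$ be the law under $f=0$. Then $\mathrm{KL}(\mathbf P_0\|\mathbf P_i)=\lambda^2\mathbf E_0n_i/2$ and $\sum_in_i\le mT$. Pinsker's inequality gives
$$\frac1d\sum_i\frac{\mathbf E_in_i}{mT}\le\frac1d+\frac\lambda2\sqrt{\frac{mT}d}\le\frac\alpha2.$$
The regret in instance $i$ is $\lambda(\alpha mT-n_i)$. Its average is thus at least $\lambda\alpha mT/2=\alpha^2\sqrt{dmT}/4$.

**(b)** Replace Algorithm 1 by a single stage that proposes every feasible list. It returns the list with the largest sum $G$ of UCB scores along its items.

The design is now deterministic, and (1) holds for all scores with $\beta=O(\sqrt{\min\{d,m\}L})$. To obtain $O(\sqrt{mL})$, take a union bound in (7) over at most $(N+1)^{m+1}$ pairs. To obtain $O(\sqrt{dL})$, note that each of the $d$ coordinates of $M^{-1/2}\sum_sx_s\xi_s$ is 1-sub-Gaussian, and apply the Cauchy–Schwarz inequality in (7).

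A returned pair satisfies $G\ge f^*$ and $f(S)\ge G-E(\omega)$, with $J=1$. Thus (8) holds with $\bar\alpha=1$, and (12) applies. Choose $\varepsilon$ with $1-16\varepsilon\ge\alpha$, and take $\delta=1/(2mT)$. ∎
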